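# A SHORT PROOF OF THE VERI-FRIDA CONVERGENCE THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fréchet regression on a manifold minimizes a sum of squared distances whose weights may be negative. VERI-FRIDA is a stochastic implicit method for this problem. Its main theorem states that the updates are well defined and that a bound on the accumulated gradient error implies expected stationarity. We give a short, self-contained proof. One comparison inequality shows that the inner minimizer is unique and avoids the boundary of the local ball. Adding this inequality for the model to the same inequality for the model minus the objective gives descent. A scalar Lipschitz estimate and a quadratic inequality finish the argument. The proof needs no convexity theorem for the search regions, no transport of gradients, and no clipping. It therefore covers arbitrary gradient estimates, and it allows a larger range of parameters.

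## 1 INTRODUCTION

In Fréchet regression, a prediction minimizes $\sum_i w_i d^2(\cdot,z_i)$, where the weights sum to one but can have either sign (Petersen & Müller, 2019). FRIDA (Zhou & Uribe, 2026) treats this problem on manifolds of bounded curvature by minimizing strongly convex local models. VERI-FRIDA (Anonymous, 2026) samples these models and corrects them with variance-reduced gradients. Its Theorem 3.1 is the result that we reprove.

The original proof, the only one we know, passes through eight auxiliary results. It establishes two-sided Hessian comparison and proves the search regions convex by deforming geodesics. It then derives transport estimates, locates the regression minimizers, and bounds the models by clipping, before analyzing the updates.

Several ideas that we use come from earlier work. Pairing a decrease estimate with a gradient bound is standard (Attouch et al., 2013), and the original proof does so too. Working with the gap between a model and the objective, together with quadratic growth of the model, is the method of Mairal (2013). Li et al. (2023) use this gap on manifolds. Abstract conditions that bound estimator errors by step lengths appear in Driggs et al. (2020) and Zhang (2026).

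On the geometric side, Karcher (1977) used the outward direction of the gradient on the boundary of a ball. Dyer et al. (2016, Lemma 7) established it for signed weights. We follow Anonymous (2026) in deriving it from convexity of the distance, and in observing that an outward normal then cannot shorten the gradient. The model identities (11) below are also theirs. All of these facts are proved here.

Our approach compares function values at nearby feasible points, and compares gradients at different points only through their norms. The contributions are as follows.

- **One inequality for the implicit update.** Four substitutions into Lemma A.2 give interiority, uniqueness, and descent.
- **Less geometry.** Both facts needed about the constraint follow from one tangent-line inequality for the distance to the center. We never need the search regions or the inner feasible sets to be convex.
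- **The full theorem under weaker hypotheses.** The estimates need not be clipped, and the restrictions on step size and error merge into one weaker condition.

## 2 PROBLEM FORMULATION AND GEOMETRIC SETTING

Let $(\mathcal M,d)$ be a complete, connected Riemannian manifold of finite dimension. Fix responses $z_1,\dots,z_m$ and real weights with $\sum_iw_i=1$. Set

$$\ell_i:=d^2(\cdot,z_i),\qquad f:=\sum_iw_i\ell_i=g-h,\qquad g:=\sum_iw_i^+\ell_i,\qquad h:=\sum_iw_i^-\ell_i,$$

where $w_i^\pm:=\max\{\pm w_i,0\}$. Write $W_+:=\sum_iw_i^+$ and $W_{\rm abs}:=\sum_i|w_i|$. A set is *strongly convex* if any two of its points are joined by a unique minimizing geodesic and that geodesic stays in the set. The assumptions are those of Anonymous (2026).

**Assumption 2.1** *There are $c\in\mathcal M$ and radii $0<r<R<R+\bar r<\rho<\infty$ with the following properties, where $\mathcal M_{\rm ex}:=\overline B_R(c)$ and $D:=R+\bar r+r$.*

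- *Every $z_i$ lies in $\overline B_r(c)$.*
- *The balls $\overline B_\rho(c)$ and $\overline B_{\bar r}(p)$, $p\in\mathcal M_{\rm ex}$, are normal and strongly convex.*
- *$\mathrm{Log}_yz$ is smooth in $(y,z)$ near $\overline B_\rho(c)\times\overline B_\rho(c)$.*
- *On $\overline B_\rho(c)$ we have $-\Lambda_-\le\sec\le\Lambda_+$, with $\Lambda_\pm\ge0$ and $\sqrt{\Lambda_+}\,D<\pi/2$.*

**Assumption 2.2** *$W_{\rm abs}\,r<R$.*

Recall that $\operatorname{grad}\ell_i(y)=-2\,\mathrm{Log}_yz_i$. The algorithm takes as input constants $\delta,\zeta,\delta_p,\zeta_p>0$ and $L_{\log}\ge0$. They are chosen so that, on each ball $\overline B_{\bar r}(x)$ with $x\in\mathcal M_{\rm ex}$, and for all $i$ and $\xi\in T_x\mathcal M$,

$$2\delta I\preceq\operatorname{Hess}\ell_i\preceq2\zeta I,\qquad \delta_pI\preceq\operatorname{Hess}\tfrac12d^2(x,\cdot)\preceq\zeta_pI,\qquad \|\operatorname{Hess}\langle\xi,\mathrm{Log}_x(\cdot)\rangle\|\le L_{\log}\|\xi\|.\tag{1}$$

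Any valid choice may be used, and Appendix B checks that one exists. On these balls, $\|\operatorname{Hess}f\|\le L_f:=2\zeta W_{\rm abs}$.

## 3 VERI-FRIDA AND MAIN RESULTS

**ALGORITHM:** Fix $y_0\in\operatorname{int}(\mathcal M_{\rm ex})$ and parameters

$$\mu_\star,\nu>0,\qquad 0\le\zeta_{\rm in}<\mu_\star,\qquad \max\{W_{\rm abs}r,\,d(c,y_0)\}/R<\alpha<1.$$

Let $\mathcal K_\alpha:=\overline B_{\alpha R}(c)$. Its normal cone $N(y)$ is $\{0\}$ at interior points and $\{-b\,\mathrm{Log}_yc:b\ge0\}$ at boundary points.

Iteration $k$ uses a step size $\eta_k\in(0,1]$, a gradient estimate $v_k\in T_{y_k}\mathcal M$, and a nonempty batch $S_k$ of indices, counted with multiplicity. It forms

$$\widehat g_k:=\frac{W_+}{|S_k|}\sum_{i\in S_k}\ell_i,\qquad q_k:=\operatorname{grad}\widehat g_k(y_k)-v_k,$$

$$m_k:=\max\Big\{\frac{\mu_\star}{\eta_k},\ \frac{2\|v_k\|}{\bar r}+\nu\Big\},\qquad \lambda_k:=\frac{\max\{0,\ L_{\log}\|q_k\|-2W_+\delta+m_k\}}{\delta_p},\tag{2}$$

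$$\varphi_k(y):=\widehat g_k(y)-\langle q_k,\mathrm{Log}_{y_k}y\rangle+\frac{\lambda_k}{2}d^2(y_k,y),\qquad \mathcal M_k:=\overline B_{\bar r}(y_k)\cap\mathcal K_\alpha.$$

The next iterate is any $y_{k+1}\in\mathcal M_k$ such that, for some $n_{k+1}\in N(y_{k+1})$,

$$d_k:=d(y_k,y_{k+1})<\bar r,\qquad \|\operatorname{grad}\varphi_k(y_{k+1})+n_{k+1}\|\le\zeta_{\rm in}\,d_k/\eta_k.\tag{3}$$

VERI-FRIDA takes $v_k=v_k^+-v_k^-$, where $v_k^+$ and $v_k^-$ are clipped estimates of $\operatorname{grad}g(y_k)$ and $\operatorname{grad}h(y_k)$, with $v_k^-=0$ if there are no negative weights. We allow any measurable choice of $v_k$, $S_k$, and the accepted point.

**CONVERGENCE GUARANTEES:** Put

$$e_k:=\|v_k-\operatorname{grad}f(y_k)\|,\qquad \chi:=\mu_\star-\zeta_{\rm in}.$$

**Theorem 3.1** *Under Assumptions 2.1 and 2.2, run the iteration above with deterministic step sizes $0<\eta_k\le\bar\eta\le1$.*

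(i) Well-posedness. *All iterates belong to $\mathcal K_\alpha$ and satisfy $\operatorname{dist}(y_k,\partial\mathcal M_{\rm ex})\ge(1-\alpha)R$. There is exactly one minimizer of $\varphi_k$ on $\mathcal M_k$, and it passes the test (3) with residual zero.*

(ii) Stationarity. *Let $\kappa,C_0\ge0$, and suppose that $\omega:=\chi-\kappa-\bar\eta L_f/2>0$. There is a finite $C$, independent of $K$, such that*

$$\sum_{k<K}\mathbb E[\eta_ke_k^2]\le\kappa^2\sum_{k<K}\mathbb E\Big[\frac{d_k^2}{\eta_k}\Big]+C_0^2\tag{4}$$

*implies*

$$\sum_{k<K}\mathbb E\big[\eta_k\|\operatorname{grad}f(y_k)\|^2\big]\le C.\tag{5}$$

Appendix A contains the proof, and (15) gives $C$ explicitly. The original theorem is a special case.

**Corollary 3.2 (Theorem 3.1 of Anonymous, 2026)** *Under Assumptions 2.1 and 2.2, run VERI-FRIDA with deterministic step sizes $0<\eta_k\le\min\{1,\chi/(2L_f)\}$. Set*

$$\mathcal E_k:=\|v_k^+-\operatorname{grad}g(y_k)\|^2+\|v_k^--\operatorname{grad}h(y_k)\|^2.$$

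*Suppose that, for some $0\le\theta<\chi^2/4$ and $0\le C_{\rm err}<\infty$, and all $K$,*

$$\sum_{k<K}\mathbb E[\eta_k\mathcal E_k]\le\theta\sum_{k<K}\mathbb E\Big[\frac{d_k^2}{\eta_k}\Big]+C_{\rm err}.\tag{6}$$

*Then part (i) holds, and (5) holds for all $K$ with one finite constant $C$.*

*Proof.* Since $e_k^2\le2\mathcal E_k$, condition (4) holds with $\kappa=\sqrt{2\theta}<\chi/\sqrt2$ and $C_0=\sqrt{2C_{\rm err}}$. Taking $\bar\eta=\min\{1,\chi/(2L_f)\}$ gives $\omega>(3/4-1/\sqrt2)\chi>0$. ∎

Anonymous (2026, Corollaries 3.2–3.4) verifies the hypothesis (6) for particular estimators. Those computations are separate from the theorem, and we do not repeat them.

**COMPARISON OF THE PROOFS:** Table 1 shows what becomes of each step of the original argument.

Table 1: Auxiliary results of Anonymous (2026) and their replacements.

| Original step | Present proof |
|---|---|
| Two-sided Hessian comparison (B.1) | Only a sign is needed, given by (8) |
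| Convexity of the balls by deformation (B.2) | Not needed: the triangle inequality confines the geodesics we use |
| Transport estimates for gradients (B.3) | One scalar Lipschitz function |
| Radial growth and location of minimizers (B.4) | Only the sign on $\partial\mathcal K_\alpha$ is kept |
| Clipping bounds (B.5) | Not needed |
| Well-posedness (B.6), step and descent estimates (B.8) | Substitutions into (12) |
| Young's inequality and three accumulated bounds (B.8, B.9) | One quadratic inequality |

## 4 CONCLUSION

The convergence theorem for VERI-FRIDA rests on two signs. An outward normal of $\mathcal K_\alpha$ has nonpositive inner product with directions toward nearby feasible points, and nonnegative inner product with the true gradient. The first sign gives well-posedness and descent. The second bounds the gradient by the step length and the estimation error. Neither depends on how the estimate is produced.

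## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been checked in a proof assistant.

## ORGANIZATION OF THE APPENDIX

Appendix A proves Theorem 3.1 in three parts: the geometry (A.1), a single update (A.2), and the sum over updates (A.3). Appendix B contains three complements that the proof does not use.

## A CONVERGENCE THEORY: PROOF OF THEOREM 3.1

### A.1 Geometry of the search region

**Lemma A.1 (Two signs)** *Let $y\in\mathcal K_\alpha$ and $n\in N(y)$. For every $x\in\mathcal K_\alpha$ with $d(x,y)\le2\bar r$,*

$$\langle n,\mathrm{Log}_yx\rangle\le0\le\langle n,\operatorname{grad}f(y)\rangle.\tag{7}$$

*Proof.* Write $\tau:=d(c,\cdot)$. We first check the classical fact that $\operatorname{Hess}\tau\succeq0$ at any point $p$ with $0<s:=\tau(p)\le D$ and $p\in\overline B_\rho(c)$. Because $\|\operatorname{grad}\tau\|=1$, the Hessian annihilates $\operatorname{grad}\tau$. For $\xi\perp\operatorname{grad}\tau(p)$, let $J$ be the Jacobi field with $J(0)=0$ and $J(s)=\xi$ along the unit-speed minimizing geodesic $\sigma$ from $c$ to $p$. The second variation formula (Lee, 2018, Chapter 10) gives

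$$\operatorname{Hess}\tau[\xi,\xi]=\int_0^s\big(\|J'\|^2-\langle\mathrm{Rm}(J,\dot\sigma)\dot\sigma,J\rangle\big)\ \ge\ \Big(\frac{\pi^2}{4s^2}-\Lambda_+\Big)\int_0^s\|J\|^2\ \ge\ 0.\tag{8}$$

Here we applied to $j=\|J\|$ the Wirtinger inequality $\int_0^s(j')^2\ge\frac{\pi^2}{4s^2}\int_0^sj^2$, valid for Lipschitz $j$ with $j(0)=0$ (Hardy et al., 1952, Chapter 7).

To prove (7), we may assume that $\tau(y)=\alpha R$ and $n=\operatorname{grad}\tau(y)=-\mathrm{Log}_yc/(\alpha R)$. Consider any $x\in\mathcal M_{\rm ex}$ for which the triangle $cxy$ has perimeter at most $2D$. The minimizing geodesic $\gamma:[0,1]\to\mathcal M$ from $y$ to $x$ lies in $\overline B_\rho(c)$. Each point $p$ on it satisfies

$$2\tau(p)\le\tau(y)+d(y,p)+d(p,x)+\tau(x)\le2D.$$

If $\gamma$ avoids $c$, then $\tau\circ\gamma$ is convex by (8). If $\gamma(t_0)=c$, then $\tau(\gamma(t))=|t-t_0|\,d(x,y)$ is again convex. Its tangent line at $t=0$ gives

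$$\langle n,\mathrm{Log}_yx\rangle\le\tau(x)-\alpha R.\tag{9}$$

For $x$ as in the statement, the perimeter is at most $2R+2\bar r\le2D$, so (9) is the first sign.

For $x=z_i$, the perimeter is at most $2R+2r\le2D$. Combining (9) with $d(y,z_i)\le\alpha R+r$ shows that $-\langle n,\mathrm{Log}_yz_i\rangle$ is within $r$ of $\alpha R$. Since the weights sum to one,

$$\tfrac12\langle n,\operatorname{grad}f(y)\rangle=-\sum_iw_i\langle n,\mathrm{Log}_yz_i\rangle\ge\alpha R-W_{\rm abs}r>0.\tag{10}$$

This is the second sign. ∎

### A.2 Sampled model and implicit update

Fix a realization and an index $k$ with $y_k\in\mathcal K_\alpha$. The differential of $\mathrm{Log}_{y_k}$ at $y_k$ is the identity. Together with (1) and (2), this gives

$$\operatorname{grad}\varphi_k(y_k)=v_k,\qquad \operatorname{Hess}\varphi_k\succeq\big(2W_+\delta-L_{\log}\|q_k\|+\lambda_k\delta_p\big)I\succeq m_kI\quad\text{on }\overline B_{\bar r}(y_k).\tag{11}$$

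**Lemma A.2 (Comparison inequality)** *Let $F$ be smooth with $\operatorname{Hess}F\succeq\mu I$ on $\overline B_{\bar r}(y_k)$, where $\mu\in\mathbb R$. For all $x,y\in\mathcal M_k$ and $n\in N(y)$,*

$$F(y)-F(x)+\frac\mu2d^2(x,y)\le\|\operatorname{grad}F(y)+n\|\,d(x,y).\tag{12}$$

*Proof.* The minimizing geodesic from $y$ to $x$ stays in $\overline B_{\bar r}(y_k)$. By Taylor's formula along it, the left side is at most $-\langle\operatorname{grad}F(y),\mathrm{Log}_yx\rangle$. Add $-\langle n,\mathrm{Log}_yx\rangle$, which is nonnegative by (7), and apply Cauchy–Schwarz. ∎

**Proof of Theorem 3.1(i).** The set $\mathcal M_k$ is compact and contains $y_k$, so $\varphi_k$ has a minimizer $y^\star$ on it. Apply (12) to $\varphi_k$ with $(y,x,n)=(y_k,y^\star,0)$. Since $\varphi_k(y_k)\ge\varphi_k(y^\star)$, we get

$$d(y_k,y^\star)\le2\|v_k\|/m_k<\bar r.$$

Only the constraint $\tau\le\alpha R$ can therefore be active at $y^\star$, and its gradient is nonzero when it is active. The Lagrange multiplier rule gives $n^\star\in N(y^\star)$ with $\operatorname{grad}\varphi_k(y^\star)+n^\star=0$. Thus (3) holds with residual zero.

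Next apply (12) with $(y,n)=(y^\star,n^\star)$. It gives $\varphi_k(x)\ge\varphi_k(y^\star)+\frac{m_k}2d^2(x,y^\star)$ on $\mathcal M_k$, so the minimizer is unique.

An accepted point thus exists, and every accepted point lies in $\mathcal K_\alpha$. Induction from $y_0\in\mathcal K_\alpha$ proves feasibility. Points of $\partial\mathcal M_{\rm ex}$ are at distance $R$ from $c$, so the triangle inequality gives the margin $(1-\alpha)R$. ∎

**Lemma A.3 (One update)** *There is a deterministic constant $A$, independent of $k$, such that*

$$\Big(\chi-\frac{\eta_kL_f}2\Big)\frac{d_k^2}{\eta_k}\le f(y_k)-f(y_{k+1})+e_kd_k,\tag{13}$$

$$\|\operatorname{grad}f(y_k)\|\le A\,\frac{d_k}{\eta_k}+(1+A\bar r)\,e_k.\tag{14}$$

*Proof.* Let $\psi:=\varphi_k-f$. By (11), $\|\operatorname{grad}\psi(y_k)\|=e_k$ and $\operatorname{Hess}\psi\succeq(m_k-L_f)I$.

*Descent.* Apply (12) to $\varphi_k$ with $(y,x,n)=(y_{k+1},y_k,n_{k+1})$, using (3), and to $\psi$ with $(y,x,n)=(y_k,y_{k+1},0)$:

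$$\begin{aligned}\varphi_k(y_{k+1})-\varphi_k(y_k)+\tfrac12m_kd_k^2&\le\zeta_{\rm in}d_k^2/\eta_k,\\ \psi(y_k)-\psi(y_{k+1})+\tfrac12(m_k-L_f)d_k^2&\le e_kd_k.\end{aligned}$$

Their sum implies (13), because $\varphi_k-\psi=f$ and $m_k\ge\mu_\star/\eta_k$.

*Gradient bound.* Consider the scalar function $u:=\|\operatorname{grad}f\|-\|\operatorname{grad}\psi\|$. At the point $y_{k+1}$, the second sign in (7) and the test (3) give

$$u\le\|\operatorname{grad}f+n_{k+1}\|-\|\operatorname{grad}\psi\|\le\|\operatorname{grad}\varphi_k+n_{k+1}\|\le\zeta_{\rm in}d_k/\eta_k.$$

Along a unit-speed geodesic, the norm of a gradient changes at a rate no greater than the norm of the Hessian. By (1), $u$ is therefore Lipschitz on $\overline B_{\bar r}(y_k)$ with constant $H_k:=3L_f+L_{\log}\|q_k\|+\zeta_p\lambda_k$. Hence

$$\|\operatorname{grad}f(y_k)\|-e_k=u(y_k)\le(\zeta_{\rm in}/\eta_k+H_k)\,d_k.$$

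Since $\|\operatorname{grad}\ell_i(y_k)\|\le2D$ and $\eta_k\le1$, both $\|v_k\|$ and $\|q_k\|$ are at most $a(1/\eta_k+e_k)$, where $a:=1+4DW_{\rm abs}$. Substituting into (2) gives $\zeta_{\rm in}/\eta_k+H_k\le A(1/\eta_k+e_k)$, with

$$A:=\zeta_{\rm in}+3L_f+aL_{\log}+\frac{\zeta_p}{\delta_p}\Big(aL_{\log}+\mu_\star+\nu+\frac{2a}{\bar r}\Big).$$

Now $d_k<\bar r$ yields (14). ∎

### A.3 From error budget to stationarity

**Proof of Theorem 3.1(ii).** Equip random sequences $(b_k)_{k<K}$ with the $L^2$ norm $\big(\sum_{k<K}\mathbb E[\eta_kb_k^2]\big)^{1/2}$. Let $X$, $Y$, and $Z$ be the norms of $(d_k/\eta_k)$, $(e_k)$, and $(\|\operatorname{grad}f(y_k)\|)$. Then $X$ is finite because $d_k<\bar r$, and (4) gives $Y\le\kappa X+C_0$.

Let $\Delta:=f(y_0)-\min_{\mathcal K_\alpha}f$. Sum (13), take expectations, and use Cauchy–Schwarz:

$$(\omega+\kappa)X^2\le\Delta+XY\le\Delta+\kappa X^2+C_0X.$$

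Thus $\omega X^2\le\Delta+C_0X$, so $X\le X_\star:=C_0/\omega+\sqrt{\Delta/\omega}$. By (14) and the triangle inequality, $Z\le AX+(1+A\bar r)Y$. Therefore

$$Z^2\le C:=\big[AX_\star+(1+A\bar r)(\kappa X_\star+C_0)\big]^2.\tag{15}$$

This constant does not depend on $K$. ∎

## B COMPLEMENTS

**Existence of the constants in (1).** The computation (8) applies with any $z\in\overline B_\rho(c)$ in place of $c$, and its last inequality is strict for $\xi\ne0$. Hence $\operatorname{Hess}\frac12d^2(z,\cdot)$ is positive definite at each $y\in\overline B_\rho(c)$ with $d(z,y)\le D$: its radial eigenvalue is one, and it equals $I$ at $y=z$. These pairs $(z,y)$ form a compact set that includes all pairs occurring in (1). Continuity gives $\delta,\zeta,\delta_p,\zeta_p$. Smoothness of the logarithm, linearity in $\xi$, and compactness give $L_{\log}$.

**Random step sizes.** Determinism of $\eta_k$ was used only to ensure $X<\infty$. Suppose instead that $\eta_k\in(0,\bar\eta]$ is random and that $e_k$ is bounded by a constant, as it is for clipped estimates. The right side of (13) is then bounded, so $X$ is again finite and the proof applies unchanged. This recovers the stationarity bound for history-dependent step sizes in Anonymous (2026, Proposition B.9).

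**The condition $\omega>0$ cannot be weakened to $\omega\ge0$.** Take $\mathcal M=\mathbb R$, positive weights, and $z_i=c=0$. Then $f(y)=y^2$, and we may use $\delta=\zeta=\delta_p=\zeta_p=1$, $L_{\log}=0$, and $L_f=2$. Choose

$$\mu_\star=2,\qquad \nu=\eta_k=\bar\eta=1,\qquad \zeta_{\rm in}=0,\qquad v_k=4y_k,\qquad 0<|y_0|<\min\{\bar r/8,\ \alpha R\}.$$

By induction, $m_k=2$, $\lambda_k=0$, $\varphi_k(y)=y^2+2y_k(y-y_k)$, and $y_{k+1}=-y_k$. Thus $e_k=d_k=2|y_0|$, and (4) holds with $\kappa=1$ and $C_0=0$, for which $\omega=0$. The sum in (5) equals $4Ky_0^2$ and is unbounded.
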